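# When is the 'sandwich' a classical Bayes rule?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Rice obtained the 'sandwich' variance estimate as the Bayes rule for a loss that depends on the data, and noted that this dependence takes it outside classical decision theory. We determine when the dependence can be removed. For smooth models and bounded data, and subject to a stability requirement, a loss in the parameter and decision alone can deliver the sandwich if and only if the products of the scores lie in the closed linear span of the constants and the log-likelihood derivatives. If derivatives up to order $\kappa$ are needed, then $m$ posterior draws suffice exactly when $m/n^{\kappa-2}\to\infty$. When the sandwich is out of reach, we find the smallest standard error that remains valid. The sandwich turns out to be a classical Bayes rule in probit, Student-$t$ and Weibull regression, but not in logistic or normal linear regression. In logistic regression it takes exponentially many draws, and we identify the exponent.

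## 1. Introduction

In classical Bayesian decision theory the data determine a posterior, and a loss involving only parameters and decisions turns that posterior into a report. For a correct model, this gives point estimates and standard errors that agree with frequentist ones in large samples.

For a wrong model, the posterior mean is still asymptotically Normal about the minimal Kullback–Leibler point. Its sampling variance is then the sandwich $H^{-1}JH^{-1}/n$, where $H$ is the curvature of the expected log-likelihood and $J$ is the variance of the score. The posterior variance is approximately $H^{-1}/n$ (Huber, 1967; Bunke and Milhaud, 1998; Kleijn and van der Vaart, 2012). Since $J$ is absent from the limiting posterior, it may seem that no Bayes rule could recover it. We show that this depends on the model, and say exactly how.

### 1.1 Literature review: what Bayesian robust methods take from the data

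Bayesian routes to the sandwich generally use more than the working model's posterior. Some replace the model by a nonparametric one (Szpiro, Rice and Lumley, 2010). Others build an estimate of $J$ into an artificial likelihood (Müller, 2013; Hoff and Wakefield, 2013; Frazier et al., 2023). The infinitesimal jackknife combines posterior draws with the log-likelihoods of individual observations (Giordano and Broderick, 2023; Luo and Ji, 2026). Jewson (2026) gives a recent review.

Li and Rice (2022) leave the model and posterior unchanged. Following Zellner (1994), they add to the loss a sample average that measures lack of fit. They point out that such a loss need not have the usual coherence properties, and leave open how the degree and form of data-dependence bear on coherence and consistency. We answer a precise version of that question: which sample averages can a classical Bayes rule do without, and at what cost?

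The closest technical work concerns privacy. Wynne (2025) fits weighted pseudo-data to posterior draws by score matching (Hyvärinen, 2005), and shows that the score function is the feature map governing such reconstructions; see also Manousakas et al. (2020). Our rule also uses score matching and pseudo-data. The idea that successive log-likelihood derivatives are sufficient to successively higher orders goes back to Fisher (1925); see Michel (1978). To our knowledge, the characterization, the sharp thresholds and the optimal standard errors below are new.

### 1.2 Manuscript outline

Section 2 defines the rules under study. Section 3 gives the characterization, a loss that attains it, and the best valid standard error. Section 4 classifies standard regression models, and Section 5 is a discussion. Proofs are in the Supplementary Material.

## 2. Data-free loss functions

Let $Z_1,\dots,Z_n$ be independent with distribution $P$ on $\mathcal Z$, and write $Pg=\int g\,dP$. The working model has log-density $\ell_\theta(z)$ and score $\dot\ell_\theta(z)$, for $\theta\in\Theta\subset\mathbb R^p$. The prior density is $\pi$ and the posterior is $\Pi_n$. With $\partial^\alpha$ denoting derivatives in $\theta$, define the spaces of functions on $\mathcal Z$
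$$\mathcal L_k(\theta)=\operatorname{span}\{1,\ \partial^\alpha\ell_\theta:1\le|\alpha|\le k\}.$$
Let $\mathcal L_\infty(\theta)$ be the uniform closure of their union. These spaces do not depend on the parametrization. We make two assumptions.

**(A1)** $\Theta$ is a compact box and $\mathcal Z$ is a disjoint union of finitely many compact boxes, called pieces, all with nonempty interior. The functions $\ell$ and $\log\pi$ are $C^\infty$.

**(A2)** The members of $\mathcal L_k(\theta)$ that are constant on each piece are spanned by integer-valued members.

Condition (A2) holds automatically when there are at most two pieces, as in all our examples. The working model may live on a larger sample space; only $P$ is confined to $\mathcal Z$.

Let $\mathcal P$, assumed nonempty, consist of all $P$ for which $\theta\mapsto P\ell_\theta$ has a unique maximizer $\theta_P$, this maximizer is interior, and
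$$H_P=-P\nabla^2\ell_{\theta_P},\qquad J_P=P\dot\ell_{\theta_P}\dot\ell_{\theta_P}^T$$
are positive definite. The sandwich is $V_P=H_P^{-1}J_PH_P^{-1}$. Put $\Theta_0=\{\theta_P:P\in\mathcal P\}$. Let $\nu$ be the uniform distribution on $\mathcal Z$, and let $\mathcal P_+$ consist of those $P\in\mathcal P$ that dominate a positive multiple of $\nu$.

A loss is *data-free* if it is a function of $\theta$ and the decision. It may depend on $n$ and on the working model.

Some stability must be required of its Bayes rule, because an exact posterior can hide the whole dataset in its remote decimal places. In logistic regression with known continuous covariates, for example, the exact value of $\sum x_iy_i$ determines every $y_i$. We measure stability by the number of posterior draws that a rule needs.

A *budget* is a sequence of integers $m_n\to\infty$. It is *superpolynomial* if $\log m_n/\log n\to\infty$. An *$m_n$-draw rule* is any measurable function of $n$ and of $m_n$ independent draws from $\Pi_n$. One example is the *Monte Carlo Bayes rule* for a data-free loss, which minimizes the average loss over the draws.

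## 3. Data-free losses for model-robust variance estimation

Let $f_\theta(z)$ be jointly continuous, with scalar or matrix values. A data-dependent loss can use the average $n^{-1}\sum_i f_\theta(Z_i)$, and so can estimate $\tau(P)=Pf_{\theta_P}$.

**Definition.** The function $f$ is *spanned* if every entry of $f_\theta$ lies in $\mathcal L_\infty(\theta)$ for all $\theta\in\Theta_0$. Its *order* $\kappa$ is then the least $k\in\{2,3,\dots,\infty\}$ for which this holds with $\mathcal L_k(\theta)$.

The next two theorems apply to the target $\tau(P)=Pf_{\theta_P}$. They also apply to **the sandwich $\tau(P)=V_P$, with $f=\dot\ell\dot\ell^T$.**

**Theorem 3.1.** *The following are equivalent.*

*(a) $f$ is spanned.*

*(b) For every superpolynomial budget there are data-free losses whose exact and Monte Carlo Bayes rules both estimate $\tau(P)$ consistently, for all $P\in\mathcal P$.*

*(c) For every superpolynomial budget, some $m_n$-draw rule estimates $\tau(P)$ consistently for all $P\in\mathcal P_+$.*

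In particular, when $f$ is not spanned no polynomial budget suffices, whatever the loss. When $f$ is spanned, its order determines the cost exactly.

**Theorem 3.2.** *Let $f$ be spanned, with order $\kappa$. An $m_n$-draw rule that is consistent for $\tau$ throughout $\mathcal P$ exists if and only if*
$$m_n/n^{\kappa-2}\to\infty\quad(\kappa<\infty),\qquad\quad \log m_n/\log n\to\infty\quad(\kappa=\infty).$$
*When one exists, the Monte Carlo Bayes rule for the loss (1) below is consistent, with $k=\kappa$ if $\kappa<\infty$ and with $k=k_n\to\infty$ slowly otherwise.*

The decision has three parts: an estimate $d\in\Theta$, a polynomial $a$ of degree at most $k$ without constant term, and a report $\Sigma$. The loss is
$$L(\theta;d,a,\Sigma)=|\theta-d|^2+\tfrac12|\nabla a(\theta)|^2+\Delta a(\theta)+|\Sigma-\Gamma_n(d,a)|^2,\tag{1}$$
where $\Delta$ is the Laplacian. The two middle terms are Hyvärinen's score, so the optimal $a$ approximates the log-posterior.

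To define $\Gamma_n$, measure the agreement between a distribution $Q$ on $\mathcal Z$ and the decision by
$$D(Q)=\max_{1\le|\alpha|\le k}\big|Q\,\partial^\alpha\ell_d-n^{-1}\partial^\alpha a(d)\big|.\tag{2}$$
Fix a weakly dense sequence of distributions, and let $\hat Q$ be the first for which $D$ is within $1/n$ of its infimum. Set $\Gamma_n=\hat Qf_d$. For the sandwich, set
$$\Gamma_n=\hat H^{-1}\big(\hat Q\,\dot\ell_d\dot\ell_d^T\big)\hat H^{-1},\qquad \hat H=-n^{-1}\nabla^2a(d),$$
with a pseudo-inverse if $\hat H$ is singular.

The Bayes rule takes $\hat d$ to be the posterior mean, finds $\hat a$ from linear equations in posterior moments, and reports $\hat\Sigma=\Gamma_n(\hat d,\hat a)$. If the Monte Carlo equations are singular we set $\hat a=0$. For $k=2$, the matrix $-\nabla^2\hat a$ is the inverse posterior variance, so $(\hat d,\hat a)$ carries the same information as the Bayes rule for Li and Rice's inference loss. The higher coefficients of $a$ do the work of their lack-of-fit term.

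When the sandwich cannot be estimated, one can still ask for a conservative standard error. For $P,Q\in\mathcal P$, write $Q\equiv_kP$ if $\theta_Q=\theta_P$ and $Qg=Pg$ for all $g\in\mathcal L_k(\theta_P)$. For a contrast $\lambda\ne0$, put
$$v_k(P)=\sup\{\lambda^TV_Q\lambda:\ Q\equiv_kP\}.$$

**Theorem 3.3.** *Let $k\ge2$, $m_n/n^{k-2}\to\infty$ and $m_n=O(n^{k-1})$.*

*(i) For a suitable $\Gamma_n$, the Monte Carlo Bayes rule for (1) converges in probability to $v_k(P)$, for all $P\in\mathcal P$.*

*(ii) Let an $m_n$-draw rule $\tilde v\ge0$ converge in probability to a constant $v(P)$ for each $P\in\mathcal P_+$. Suppose the Wald intervals $\lambda^T\hat d\pm z(\tilde v/n)^{1/2}$ have at least their nominal asymptotic coverage throughout $\mathcal P_+$. Then $v(P)\ge v_k(P)$ for all $P\in\mathcal P_+$.*

Thus one rule gives the shortest valid Wald intervals at every $P\in\mathcal P_+$ simultaneously.

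## 4. Examples

In this section $f=\dot\ell\dot\ell^T$, and we speak of the model itself as spanned, or as having an order. Covariates are $x=(1,u)$, with $u$ in a box in $\mathbb R^q$, $q\ge1$.

### 4.1 Estimating a location

Take the working model $N(\theta,1)$ with $\mathcal Z=[-A,A]$. Every $\mathcal L_k$ equals $\operatorname{span}\{1,z\}$, so the model is not spanned. The smallest valid variance is $v_k(P)=A^2-\theta_P^2$, the largest variance compatible with the mean.

Now take a Student-$t$ model with $\omega$ degrees of freedom and $\theta=(\mu,s)$, so that up to a constant
$$\ell_\theta=\omega\log s-\tfrac{\omega+1}{2}\log\{(z-\mu)^2+s^2\}.$$
This model has order 2. For every $P\in\mathcal P$,
$$J_P=B-\tfrac{\omega+1}{2}H_P,\qquad B=\frac{\omega}{s_P^2}\operatorname{diag}\Big(\frac{\omega+1}{2},\,1\Big).\tag{3}$$
If $C_n$ is the ordinary posterior variance and $B$ is evaluated at the posterior mean, then
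$$nC_nBC_n-\tfrac{\omega+1}2C_n$$
is a model-robust variance for $\hat d$. It can be computed from a published posterior summary.

### 4.2 Binary and location–scale regression

**Theorem 4.1.**

*(i) Let $F$ be a real-analytic distribution function on $\mathbb R$. The model $\Pr(Y=1\mid x)=F(x^T\beta)$ is spanned if and only if no nontrivial linear combination of $\log F$ and $\log(1-F)$ is a polynomial.*

*(ii) Let $e^g$ be a density, with $g$ real-analytic on $\mathbb R$. The model $\ell_{\beta,s}=g\{(y-x^T\beta)/s\}-\log s$ is spanned if and only if $g$ is not a polynomial.*

*In the spanned cases $\mathcal L_\infty(\theta)=C(\mathcal Z)$, so every continuous $f$ is spanned.*

The logit link fails the condition, because $\log F-\log(1-F)$ is linear. The probit and complementary log–log links satisfy it, as their tails show. For instance, $\log\Phi(t)=-t^2/2-\log|t|+O(1)$ and $\log\{1-\Phi(t)\}\to0$ as $t\to-\infty$.

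**Proposition 4.2.**

*(i) Probit, Student-$t$ and uncensored Weibull regression have infinite order.*

*(ii) For each $k\ge3$, the location family with density proportional to $\exp(-t-t^{2-k})$ on $t>0$ has order $k$, when $\mathcal Z$ lies to the right of $\Theta$.*

*(iii) In normal linear regression, not even a function of the exact posterior is consistent for $V_P$ throughout $\mathcal P_+$.*

### 4.3 Logistic regression

Let $y\in\{0,1\}$ and $\ell_\beta=yx^T\beta-b(x^T\beta)$, with $b''>0$. This covers logistic regression, and Poisson regression applied to binary outcomes. Let $\mathcal P_c$ consist of the members of $\mathcal P$ with a continuous positive density. Let $h(P)=-E\log P(Y\mid X)$ be the conditional entropy of the outcome.

**Theorem 4.3.** *Let $m_n=\lceil e^{\gamma n}\rceil$ with $\gamma>0$, and allow rules to use all the observed covariates as well as the draws.*

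*(i) One rule is consistent for $V_P$ at every $P\in\mathcal P_c$ with $\gamma>2h(P)/q$.*

*(ii) Let $P\in\mathcal P_c$ have $\gamma<2h(P)/q$, and suppose the slopes in $\theta_P$ are not all zero. There are $Q\in\mathcal P_c$, with densities uniformly as close as desired to that of $P$, such that no rule is consistent for the sandwich at both $P$ and $Q$.*

Table 1 collects these results.

**Table 1.** Posterior draws needed to estimate the sandwich consistently.

| Working model | Order | Draws needed |
|---|---|---|
| Student-$t$ location and scale | 2 | any $m_n\to\infty$ |
| Location family of Proposition 4.2(ii) | $k$ | $m_n/n^{k-2}\to\infty$ |
| Probit, Student-$t$, Weibull regression | $\infty$ | superpolynomial |
| Logistic regression, covariates supplied | not spanned | exponential, at rate $2h(P)/q$ |
| Normal linear regression | not spanned | no number suffices |

## 5. Discussion

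The data-dependence in Li and Rice's loss has a different status in different models. In normal linear regression it is unavoidable. In logistic regression it can be avoided only by reading the posterior to exponential precision. In the spanned models of Theorem 4.1 it can be removed altogether.

Removing it need not be advisable. Already at order 3 the number of draws must outgrow the sample size, while a data-dependent loss gives the same answer cheaply. Our lower bounds therefore also explain why such losses are useful.

The theory assumes compact parameter and sample spaces and independent draws, and consistency is pointwise in $P$. Unbounded data would require weighted versions of $\mathcal L_\infty$, which we have not studied. The lower bounds concern draws, and do not apply to algorithms that evaluate the likelihood directly.

---

# Supplementary Material

Write $\Lambda_n(\theta)=\sum_i\ell_\theta(Z_i)$, and $P_n$ for the empirical distribution. Positive constants $c,C$ may change from line to line, and never depend on $n$ or $m$.

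## A. Proofs of the upper bounds

### A.1 Recovering log-likelihood derivatives

Call a sample *$M$-regular at $\theta_0$* if $\theta_0$ is at distance at least $1/M$ from $\partial\Theta$ and
$$-M(1+|t|^2)\le\Lambda_n(\theta_0+t/\sqrt n)-\Lambda_n(\theta_0)\le M-|t|^2/M$$
whenever $\theta_0+t/\sqrt n\in\Theta$. For every $P\in\mathcal P$,
$$\lim_{M\to\infty}\liminf_{n\to\infty}\Pr(\text{the sample is $M$-regular at }\theta_P)=1.\tag{S1}$$
Indeed, $\nabla\Lambda_n(\theta_P)=O_P(\sqrt n)$, and $\Lambda_n/n$ and its Hessian converge uniformly. Taylor's theorem gives the lower bound everywhere and the upper bound on a small ball about $\theta_P$. Outside that ball, the difference is at most $-cn$ with probability tending to one, and $|t|^2\le Cn$.

On an $M$-regular sample with $n\ge M^2$, the posterior density $\rho$ of $t=\sqrt n(\theta-\theta_0)$ satisfies
$$\rho(t)\le Ce^{-|t|^2/M},\qquad \rho(t)\ge c\ \text{ for }|t|\le1.\tag{S2}$$
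In particular $\hat d-\theta_P=O_P(n^{-1/2})$, for both the exact and Monte Carlo rules.

**Lemma A.1.** *Let $k\ge2$ and $r_n=n^{-1/2}+(n^{k-2}/m)^{1/2}$, and evaluate (2) at the Monte Carlo Bayes rule. There is $C$, depending only on $k$, $M$, the model and the prior, such that for every $M$-regular sample with $n\ge C$ and every $A\ge1$,*
$$\Pr\{D(P_n)>CAr_n\mid\text{data}\}\le C/A^2+C/m.$$
*For the exact Bayes rule, $D(P_n)\le Cn^{-1/2}$.*

*Proof.* Let $\varphi$ be the vector of monomials in $t$ of degrees $1,\dots,k$. Write $a(\theta_0+t/\sqrt n)=w^T\varphi(t)+\text{constant}$. The last term of (1) can always be made zero. The posterior expectation of the two middle terms is $n(\frac12w^TGw+w^Tg)$, where
$$G_{ij}=\int\nabla\varphi_i\cdot\nabla\varphi_j\,\rho,\qquad g_i=\int\Delta\varphi_i\,\rho.$$
By (S2), $G$, $G^{-1}$ and $g$ are bounded. The exact rule is $w^*=-G^{-1}g$.

Let $w_0$ hold the Taylor coefficients of $\log\rho$ at zero. The derivatives of $\log\rho$ of order $k+1$ are uniformly $O(n^{-(k-1)/2})$, so
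$$|\nabla\log\rho-\nabla(w_0^T\varphi)|\le Cn^{-(k-1)/2}|t|^k.$$
By the divergence theorem, $\int(\Delta\varphi_i+\nabla\varphi_i\cdot\nabla\log\rho)\rho$ is a boundary term. It is $O(e^{-cn})$, because $|t|\ge\sqrt n/M$ on the boundary. Hence $|Gw_0+g|\le Cn^{-(k-1)/2}$, and the same bound holds for $|w^*-w_0|$.

The Monte Carlo versions $\hat G$, $\hat g$ and $\hat t=\sqrt n(\hat d-\theta_0)$ have variances $O(1/m)$. By Chebyshev's inequality, outside an event of probability $C/A^2+C/m$, both $\hat G^{-1}$ and $\hat t$ are bounded and $|\hat w-w^*|\le CA/\sqrt m$. Then, for $1\le|\alpha|\le k$,
$$|\partial_t^\alpha(\hat w^T\varphi-\log\rho)(\hat t)|\le C\big(n^{-(k-1)/2}+A/\sqrt m\big).$$
Returning to the $\theta$ scale and dividing by $n$ multiplies this by $n^{|\alpha|/2-1}\le n^{(k-2)/2}$. The prior contributes $O(1/n)$. For the exact rule, omit the Monte Carlo error. ∎

### A.2 Sufficiency in Theorems 3.1 and 3.2

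Let $k=\kappa<\infty$ and $m_n/n^{k-2}\to\infty$. By Lemma A.1 and (S1), $D(P_n)\to0$ in probability. Hence $\hat H\to H_P$, and
$$\max_{1\le|\alpha|\le k}|(\hat Q-P_n)\partial^\alpha\ell_{\hat d}|\le2D(P_n)+1/n\to0.$$
Every subsequence has a further subsequence along which this convergence, $\hat d\to\theta_P$ and the weak convergence $P_n\to P$ all hold almost surely. Distributions on $\mathcal Z$ form a weakly compact set. Along this further subsequence, every limit point $Q$ of $\hat Q$ agrees with $P$ on $\mathcal L_k(\theta_P)$, so $Qf_{\theta_P}=Pf_{\theta_P}$. Therefore $\hat Qf_{\hat d}\to Pf_{\theta_P}$ in probability. This proves consistency for both kinds of target.

Now let $\kappa=\infty$ and let $m_n$ be superpolynomial. By Lemma A.1 there are $n_2<n_3<\cdots$, not depending on $P$, such that the degree-$k$ rules satisfy
$$\Pr\{D(P_n)>1/k\mid\text{data}\}\le1/k$$
on all $k$-regular samples with $n\ge n_k$. Take $k_n=k$ for $n_k\le n<n_{k+1}$. By (S1), the sample is $k_n$-regular with probability tending to one. The limit points above now agree with $P$ on every $\mathcal L_k(\theta_P)$, and hence on $\mathcal L_\infty(\theta_P)$.

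This proves sufficiency in Theorem 3.2 and (a)⇒(b) in Theorem 3.1. The implication (b)⇒(c) is immediate. ∎

### A.3 Proof of Theorem 3.3(i)

Let $\mathcal Q_n$ be the weakly open set of distributions with
$$D(Q)<r_n^{1/2},\qquad \sup_\theta Q(\ell_\theta-\ell_d)<r_n^{1/2}.$$
Set $\Gamma_n=\sup_{Q\in\mathcal Q_n}Q(\lambda^T\hat H^{-1}\dot\ell_d)^2$, with value zero if $\mathcal Q_n$ is empty.

At the Bayes rule, uniformly over $Q\equiv_kP$,
$$D(Q)\le D(P_n)+O_P(n^{-1/2})=O_P(r_n),\qquad \sup_\theta Q(\ell_\theta-\ell_{\hat d})=O_P(n^{-1/2}).$$
So $\mathcal Q_n$ contains all these $Q$ with probability tending to one. They all have $H_Q=H_P$, and hence $\Gamma_n\ge v_k(P)-o_P(1)$.

Conversely, pass to subsequences as in A.2. Any weak limit $Q$ of members of $\mathcal Q_n$ agrees with $P$ on $\mathcal L_k(\theta_P)$, and $\theta_P$ maximizes $Q\ell_\theta$. For $0<\epsilon<1$, the mixture $(1-\epsilon)Q+\epsilon P$ therefore belongs to $\mathcal P$ and is $\equiv_kP$. Letting $\epsilon\to0$ gives $Q(\lambda^TH_P^{-1}\dot\ell_{\theta_P})^2\le v_k(P)$. Thus $\Gamma_n\le v_k(P)+o_P(1)$. ∎

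## B. Proofs of the lower bounds

The *overlap* of two laws is one minus their total variation (TV) distance. If the laws of a rule's input under $P$ and $Q$ have overlap bounded away from zero along a subsequence, the rule cannot converge in probability to different constants under $P$ and $Q$.

### B.1 Three lemmas

**Lemma B.1.** *Let $P\in\mathcal P$ and $\theta=\theta_P$.*

*(i) Every distribution $Q$ close enough to $P$ in TV, with $Q\dot\ell_\theta=0$, lies in $\mathcal P$ and has $\theta_Q=\theta$.*

*(ii) For any distribution $\mu$, some $Q\in\mathcal P$ with $\theta_Q=\theta$ dominates a positive multiple of $\mu$.*

*Proof.* Part (i) holds because the two expected log-likelihoods are close in $C^2(\Theta)$. For (ii), apply (i) to
$$Q=\{1-\epsilon-\epsilon(\mu\dot\ell_\theta)^TJ_P^{-1}\dot\ell_\theta\}P+\epsilon\mu$$
with $\epsilon$ small. ∎

Fix $\theta$ and $k\ge2$. Let $1,T_1,\dots,T_N$ be a basis of $\mathcal L_k(\theta)$, and put $S_n=\sum_iT(Z_i)$. The next lemma is a version of Prokhorov's (1952) local limit theorem. We prove it using Mineka's (1973) coupling.

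**Lemma B.2.** *There are maps $R_n$, depending only on $T$ and $n$, such that for every $P\ge c\nu$ the TV distance between $S_n$ and $R_n(nPT+\sqrt n\,G_P)$ tends to zero. Here $G_P$ is centered Normal with the nonsingular variance $\operatorname{Var}_PT$.*

*Proof.* The claim is unaffected by affine changes of $T$. By (A2) we may take $T=(T',T'')$ with the following properties: $T'$ has values in $\mathbb Z^r$, its differences generate $\mathbb Z^r$, and $1,T'$ span the piecewise constant members of $\mathcal L_k(\theta)$. The law $\mu_n$ of $S_n$ lives on $\mathbb G=\mathbb Z^r\times\mathbb R^{N-r}$. Let $R_n$ round the first $r$ coordinates.

No nontrivial combination of the entries of $T''$ is piecewise constant, so its $z$-derivatives at interior points span $\mathbb R^{N-r}$. For some $l$, the map $(z_1,\dots,z_l)\mapsto\sum T''(z_i)$ is therefore a submersion somewhere. Thus $\mu_l$ dominates a multiple of Lebesgue measure on a set $\{s\}\times B$, with $B$ a ball. Choose an interior point $z^j$ in each piece. After shrinking $B$, the law $\mu_{l+1}$ dominates a multiple of Lebesgue measure on each set $T(z^j)+\{s\}\times B$.

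Let $\mathcal G$ consist of the vectors $\pm\{T(z^j)-T(z^1)\}$ and of all sufficiently short vectors in $\{0\}\times\mathbb R^{N-r}$. The overlap between $\mu_{l+1}$ and its translate by $g\in\mathcal G$ is at least some $c>0$. So, with probability $c$, each block of $l+1$ summands can be represented as a random vector plus $g$ times an independent fair Bernoulli variable. Shifting a Binomial$(j,\frac12)$ law by one moves it by $O((j+1)^{-1/2})$ in TV. Translating $\mu_n$ by $g\in\mathcal G$ therefore moves it by $O(n^{-1/2})$. Every $g\in\mathbb G$ is a sum of at most $C(1+|g|)$ members of $\mathcal G$, whence
$$\mathrm{TV}(\mu_n,\mu_n*\delta_g)\le C(1+|g|)/\sqrt n.$$
The rounded Normal law obeys the same bound.

Convolve both laws with the uniform distribution on $\mathbb G\cap[-\epsilon\sqrt n,\epsilon\sqrt n]^N$. This moves each by at most $C\epsilon+o(1)$. By the central limit theorem, the two convolved densities, centered and rescaled by $\sqrt n$, converge pointwise to the same probability density. Apply Scheffé's lemma and let $\epsilon\to0$. ∎

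**Lemma B.3.** *Two samples that are $M$-regular at $\theta$ and have the same $S_n$ give posteriors at squared Hellinger distance at most $Cn^{1-k}$.*

*Proof.* Let $\rho_1,\rho_2$ be the two unnormalized densities
$$\pi(\theta+t/\sqrt n)\exp\{\Lambda_n(\theta+t/\sqrt n)-\Lambda_n(\theta)\}.$$
Their logarithms have the same Taylor polynomial of degree $k$, so $|\log(\rho_1/\rho_2)|\le Cn^{-(k-1)/2}|t|^{k+1}$. Both are at most $Ce^{-|t|^2/M}$. Hence $\int(\sqrt{\rho_1}-\sqrt{\rho_2})^2\le Cn^{1-k}$. Their integrals are bounded below, so normalizing changes only the constant. ∎

### B.2 Necessity in Theorem 3.2, and proof of Theorem 3.3(ii)

**Proposition B.4.** *Let $P\equiv_kQ$, with both in $\mathcal P_+$. Along any subsequence on which $m_n=O(n^{k-1})$, the laws of the draws under $P$ and $Q$ have overlap bounded away from zero.*

*Proof.* Since $PT=QT$, Lemma B.2 shows that the laws of $S_n$ have asymptotic overlap at least that of $G_P$ and $G_Q$, which is positive. Couple the samples to achieve this overlap. By (S1), for large fixed $M$ they are both $M$-regular and share $S_n$ with probability bounded away from zero. On that event, Lemma B.3 shows that the $m_n$-fold products of the posteriors have Hellinger affinity at least $(1-Cn^{1-k})^{m_n}\ge c$. Overlap is at least half the squared affinity. ∎

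Suppose $2\le k<\kappa$. For some $\theta\in\Theta_0$, an entry of $f_\theta$ lies outside $\mathcal L_k(\theta)$. Let $e\ne0$ be its residual after projection on $\mathcal L_k(\theta)$ in $L^2(\nu)$. By Lemma B.1, choose $P\in\mathcal P_+$ with $\theta_P=\theta$, and put
$$Q=P+\epsilon e\nu.\tag{S3}$$
For small $\epsilon>0$, we have $Q\in\mathcal P_+$ and $Q\equiv_kP$. The means of the chosen entry differ by $\epsilon\,\nu e^2>0$. Since $H_Q=H_P$, it follows that $\tau(Q)\ne\tau(P)$ for either kind of target.

If the condition in Theorem 3.2 fails, then $m_n=O(n^{k-1})$ along a subsequence for some $2\le k<\kappa$. (For $\kappa=2$ the condition holds for every budget.) Proposition B.4 then excludes a consistent rule. ∎

For Theorem 3.3(ii), recall that $\sqrt n(\hat d-\theta_Q)\to N(0,V_Q)$ under $Q\in\mathcal P$ (Bunke and Milhaud, 1998; Kleijn and van der Vaart, 2012). Coverage therefore forces $v(Q)\ge\lambda^TV_Q\lambda$ on $\mathcal P_+$. Given $P\in\mathcal P_+$ and $Q\equiv_kP$, apply Proposition B.4 to $P$ and $Q_\epsilon=(1-\epsilon)Q+\epsilon P$. It gives $v(P)=v(Q_\epsilon)\ge\lambda^TV_{Q_\epsilon}\lambda$. Let $\epsilon\to0$ and take the supremum over $Q$. ∎

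### B.3 Proof that (c) implies (a) in Theorem 3.1

The overlap in Proposition B.4 may shrink as $k$ grows. We obtain a bound that is uniform in $k$ by randomizing the true distribution.

Suppose an entry of $f_\theta$ lies outside $\mathcal L_\infty(\theta)$ for some $\theta\in\Theta_0$. By the Hahn–Banach and Riesz theorems, a signed measure $\sigma$ annihilates $\mathcal L_\infty(\theta)$ and has $\sigma f_\theta\ne0$. By Lemma B.1, choose $P\in\mathcal P$ with $\theta_P=\theta$ and $P\ge c(\nu+|\sigma|)$. Fix a small $\epsilon>0$. Then $P+\epsilon\sigma\in\mathcal P_+$ has the same maximizer and curvature as $P$, and a different value of $\tau$.

Choose $\phi_1,\phi_2,\dots$, orthonormal in $L^2(\nu)$ and orthogonal to $1$ and $\dot\ell_\theta$, so that $1$, $\dot\ell_\theta$ and an initial segment form a basis of each $\mathcal L_k(\theta)$. This sequence may be finite or empty. Let $\xi_j$ be independent and uniform on $[-\epsilon_j,\epsilon_j]$, and set
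$$P^i_\xi=P+i\epsilon\sigma+\sum_j\xi_j\phi_j\,\nu,\qquad i=0,1.$$
Take $\sum_j\epsilon_j\|\phi_j\|_\infty$ small. Then all these laws lie in $\mathcal P_+$, dominate a common multiple of $\nu$, and have maximizer $\theta$. Moreover, the ranges of $\tau(P^0_\xi)$ and $\tau(P^1_\xi)$ are a positive distance apart.

Fix $k\ge3$ and let $T=(\dot\ell_\theta,\bar\phi)$, where a bar denotes the initial segment for $\mathcal L_k(\theta)$. Then $P^i_\xi T=(0,P\bar\phi+\bar\xi)$. By Lemma B.2 and dominated convergence, the law of $S_n$, mixed over $\xi$, is within $o(1)$ in TV of the image of
$$(G',\ \bar\xi+G''/\sqrt n)\tag{S4}$$
under a map that does not depend on $i$. Here, given $\xi$, the vector $(G',G'')$ is centered Normal with variance $\operatorname{Var}_{P^i_\xi}T$.

We claim that (S4) converges in TV to $(G',\bar\xi)$. The variances lie in a compact set of positive definite matrices. They can thus be replaced by a finitely valued function of $\xi$, at an arbitrarily small TV cost that is uniform in $n$. Given the value of that function, $(G',G'')$ is independent of $\bar\xi$, and $\bar\xi$ has a density. Continuity of translation in $L^1$ proves the claim.

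The limits for $i=0,1$ have overlap at least
$$c_0=\inf_\xi\ \text{overlap}\{N(0,J_{P_\xi^0}),\,N(0,J_{P_\xi^1})\}>0,$$
which does not depend on $k$. For $m=n^{k-2}$, Lemma B.3 shows that $M$-regular samples sharing $S_n$ give laws of the draws at TV distance $o(1)$. Statement (S1) holds for the mixtures too, by Fatou's lemma. Letting $M\to\infty$, the two mixed laws of $n^{k-2}$ draws have asymptotic overlap at least $c_0$.

A diagonal choice gives $k_n\to\infty$ for which the overlap with $m_n=n^{k_n-2}$ draws is eventually at least $c_0/2$. This budget is superpolynomial. A rule consistent on $\mathcal P_+$ would, by dominated convergence, distinguish the two mixtures with error tending to zero. So (c) fails. ∎

## C. Proofs of results in Section 4

### C.1 Proof of Theorem 4.1

The positive assertions use the differentiation argument of Leshno et al. (1993).

(i) Put $g_1=\log F$ and $g_0=\log(1-F)$. Let $\sigma$ annihilate $\mathcal L_\infty(\theta)$, and let $\sigma_y$ be its part on the piece with outcome $y$. The function $\beta\mapsto\sigma\ell_\beta$ is analytic on $\mathbb R^{q+1}$ and all its derivatives vanish at $\theta$, so it is constant. Differentiating at $\beta=(t,0)$ gives
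$$(\sigma_1u^\alpha)\,g_1^{(|\alpha|+1)}(t)+(\sigma_0u^\alpha)\,g_0^{(|\alpha|+1)}(t)=0\qquad\text{for all }t,\alpha.$$
If no nontrivial combination of $g_0,g_1$ is a polynomial, all moments of $\sigma_0$ and $\sigma_1$ vanish. Then $\sigma=0$, so $\mathcal L_\infty(\theta)=C(\mathcal Z)$.

Conversely, let $c_1g_1+c_0g_0=R$ be a polynomial of degree $r$, with $(c_0,c_1)\ne0$. Since $g_1\to0$ at $+\infty$ and $g_0\to0$ at $-\infty$, both coefficients are nonzero, and $r\ge1$. The map $e\mapsto c_1e(1,\cdot)+c_0e(0,\cdot)$ sends $\mathcal L_\infty(\beta)$ into the polynomials in $u$ of degree at most $r$. It sends the squared score for the slope $\beta_1$ to
$$u_1^2W(x^T\beta),\qquad W=c_1(g_1')^2+c_0(g_0')^2.$$

Take an interior $\beta$ with $\beta_1\ne0$. It lies in $\Theta_0$, as the correctly specified law with uniform covariates shows. If the model were spanned, analytic continuation would give $W(t)=O(|t|^{r-2})$. But $g_0'=-g_1'F/(1-F)$, so as $t\to-\infty$,
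$$W(t)=\{1/c_1+o(1)\}R'(t)^2.$$
This has exact order $|t|^{2r-2}$, a contradiction.

(ii) Put $w=(y,u)$, and let $\sigma$ annihilate $\mathcal L_\infty(\theta)$. Then $\sigma1=0$. After reparametrization, the analytic function $(t,v)\mapsto\int g(t+v^Tw)\,d\sigma$ is constant on $\mathbb R^{q+2}$, as in (i). Differentiating at $v=0$ gives $g^{(|\alpha|)}(t)\,\sigma w^\alpha=0$ for all $t$ and $|\alpha|\ge1$. If $g$ is not a polynomial, then $\sigma=0$.

If $g$ is a polynomial of degree $r$, every member of $\mathcal L_\infty(\theta)$ is a polynomial in $w$ of degree at most $r$. The squared score for $s$ has degree $2r>r$. ∎

### C.2 Proof of (3) and Proposition 4.2

*Student-$t$ location and scale.* Put $\zeta=(z-\mu+is)^{-1}$. The scores are $(\omega+1)\operatorname{Re}\zeta$ and $\omega/s+(\omega+1)\operatorname{Im}\zeta$. Also
$$\partial_\mu\zeta=\zeta^2,\qquad\partial_s\zeta=-i\zeta^2,\qquad|\zeta|^2=-\operatorname{Im}\zeta/s.$$
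So $\mathcal L_2$ is spanned by $1$ and the real and imaginary parts of $\zeta$ and $\zeta^2$, and it contains the score products. At $\theta_P$ we have $P\operatorname{Re}\zeta=0$ and $P|\zeta|^2=\omega/\{(\omega+1)s^2\}$, while
$$H_{\mu\mu}=-(\omega+1)P\operatorname{Re}\zeta^2,\qquad H_{\mu s}=-(\omega+1)P\operatorname{Im}\zeta^2,\qquad H_{ss}=\omega/s^2-H_{\mu\mu}.$$
Equation (3) follows on substituting
$$(\operatorname{Re}\zeta)^2=\tfrac12(|\zeta|^2+\operatorname{Re}\zeta^2),\qquad(\operatorname{Im}\zeta)^2=\tfrac12(|\zeta|^2-\operatorname{Re}\zeta^2),\qquad\operatorname{Re}\zeta\operatorname{Im}\zeta=\tfrac12\operatorname{Im}\zeta^2.$$

*Student-$t$ regression.* Replace $z-\mu$ by $y-x^T\beta$. Members of $\mathcal L_k$ have the form $\text{constant}+\operatorname{Re}\sum_{j=1}^kA_j(u)\zeta^j$, with polynomials $A_j$ of degree at most $j$. The squared score for $\beta_1$ is a multiple of $u_1^2(\operatorname{Re}\zeta^2-\operatorname{Im}\zeta/s)$. By uniqueness of partial fractions in $y$, representing it would need $\deg A_1=2$. So the order is infinite.

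*Probit regression.* Take an interior $\beta$ with $\beta_1\ne0$. Put $t=x^T\beta$ and $R=\Phi'(t)/\Phi(t)$, so that $R'=-tR-R^2$. On the piece $y=1$, members of $\mathcal L_k$ have the form $\text{constant}+\sum_{j=1}^kA_j(u)R^{(j-1)}$, with $\deg A_j\le j$. Here $R^{(j-1)}$ is a polynomial in $(t,R)$, of degree $j$ in $R$, with constant leading coefficient.

The powers of $R$ are linearly independent over polynomials in $u$, since $R$ is analytic, positive, and decays faster than any power as $t\to\infty$. Representing the squared score $u_1^2R^2$ therefore forces $A_j=0$ for $j\ge3$, then $A_2=-u_1^2$, and finally $A_1=-u_1^2t$. The last has degree 3, which is impossible.

*Weibull regression.* Let $y$ be the log survival time, $w=(y,1,u)$, and $\theta_1>0$ the shape. Then $\ell_\theta=\log\theta_1+\theta^Tw-e^{\theta^Tw}$. Each member of $\mathcal L_k$ is a polynomial plus a polynomial multiple of $e^{\theta^Tw}$. The squared intercept score $(1-e^{\theta^Tw})^2$ is not of this form.

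All three regression models are spanned by Theorem 4.1, which proves (i).

For (ii), put $t=z-\theta$. Up to an additive constant, $\partial^j\ell_\theta$ is a nonzero multiple of $t^{2-k-j}$. The squared score is a combination of $1$, $t^{1-k}$ and $t^{2-2k}$, with a nonzero coefficient on the last. That power first appears at $j=k$.

For (iii), $\mathcal L_2(\theta)$ consists of all quadratics in $(y,u)$, so the posterior is a function of $S_n$. The squared score for $s$ is quartic, so (S3) gives $P\equiv_2Q$ with $V_P\ne V_Q$. By Lemma B.2, the laws of $S_n$ under $P$ and $Q$ have overlap bounded away from zero. ∎

### C.3 Proof of Theorem 4.3

Here $p=q+1$. Given the covariates, the posterior depends only on $S(y)=\sum_ix_iy_i$, and its density is proportional to
$$\pi(\beta)\exp\Big\{\beta^TS-\sum_ib(x_i^T\beta)\Big\}.$$
Part (i) uses minimum-entropy decoding, as in Csiszár (1982). Part (ii) uses a collision bound, in the spirit of Impagliazzo and Naor (1996).

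**Part (i).** Let $\bar\beta(S)$ be the mean of this density. For $|S|\le Cn$, the log-density is $Cn$-Lipschitz on $\Theta$. So the density is at most $Cn^p$, and its variance is at least $cn^{-2p}I$. That variance is the Jacobian of $\bar\beta$, whence
$$|\bar\beta(S)-\bar\beta(S')|\ge cn^{-2p}|S-S'|.$$
Call $y'\in\{0,1\}^n$ a *candidate* if $\bar\beta(S(y'))$ is within $nm_n^{-1/2}$ of the mean of the draws. With probability tending to one, the true $y$ is a candidate. Every candidate then satisfies
$$|S(y')-S(y)|\le\delta_n:=Cn^{2p+1}m_n^{-1/2}.$$

Divide the covariate box into $N_n\le\sqrt n$ congruent cells, with diameters tending to zero. Select a candidate of least empirical conditional entropy given the cell. Fix $h'$ with $h(P)<h'<q\gamma/2$. The empirical conditional entropy of the true $y$ is at most
$$-n^{-1}\sum_i\log P(y_i\mid\text{center of the cell of }x_i).$$
This tends to $h(P)$, and so is below $h'$ with probability tending to one.

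Counting by the number of ones in each cell, at most $(n+1)^{N_n}e^{nh'}$ vectors have empirical conditional entropy below $h'$. This set of vectors is determined by the cell labels. Given those labels and $y$, the $u_i$ are independent with densities at most $CN_n$. For fixed $y'\ne y$, some $u_i$ enters $S(y')-S(y)$ with coefficient $\pm1$. Hence
$$\Pr\{|S(y')-S(y)|\le\delta_n\mid\text{cells},y\}\le CN_n\delta_n^q.$$
The union bound is $\exp\{n(h'-q\gamma/2)+o(n)\}\to0$. So the selected candidate equals $y$ with probability tending to one. Report the ordinary sandwich estimate computed from it.

**Part (ii).** *Step 1: the alternative.* Put $\mu(x)=b'(x^T\theta_P)$ and $r(x)=P(Y=1\mid x)$. As $\mu$ is not constant, $1-2\mu$ and $u_1^2(1-2\mu)$ cannot both be affine. Take one that is not, and let $e$ be its residual after projection on the entries of $x$ in $L^2(P)$.

Let $Q$ have the same covariate law as $P$, and regression function $r+\epsilon e$. Then $Q\ell_\beta=P\ell_\beta$ for all $\beta$. Since $(y-\mu)^2=y(1-2\mu)+\mu^2$, we have $J_Q\ne J_P$, and so $V_Q\ne V_P$. For small $\epsilon$, $Q\in\mathcal P_c$, and we can choose $\gamma'>\gamma$ and $h'$ with
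$$q\gamma'/2<h'<\min\{h(P),h(Q)\}.$$

*Step 2: a local limit theorem at exponential resolution.* We argue under $P$; the argument under $Q$ is the same. Let $\delta=e^{-\gamma'n/2}$. Let $U\in\mathbb R^q$ be independent of the data, with characteristic function supported in the unit ball. Put $W=S+(0,\delta U)\in\mathbb Z\times\mathbb R^q$.

Fix a small $\eta>0$ and a fine finite partition of the covariate box. Let $\bar P(y\mid x)$ be the supremum of $P(y\mid\cdot)$ over the cell containing $x$. If $\eta$ and the cells are small enough, the law of large numbers shows that
$$\mathcal A=\Big\{\prod_{i>\eta n}\{\bar P(y_i\mid x_i)+\eta\}\le e^{-nh'}\Big\}$$
has probability tending to one. Define
$$\chi(t)=E(1_{\mathcal A}e^{it^TS}\mid x_1,\dots,x_n),\qquad t=(t_0,t_u)\in[-\pi,\pi]\times\mathbb R^q.$$
We bound $\chi$ in three ranges.

*High frequencies.* Let $y'$ be a conditionally independent copy of $y$, given the covariates. Given the cell labels, $y$ and $y'$, the $u_i$ are independent, and each has one of finitely many densities. By the Riemann–Lebesgue lemma, there is $K$ such that their characteristic functions are at most $\eta$ in modulus for $|t_u|>K$. Drop the factors of $\chi$ with $i\le\eta n$, which have modulus at most one. Since $\mathcal A$ depends only on cell labels and outcomes, for such $t$,
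$$E|\chi(t)|^2\le E\big[1_{\mathcal A}\,\eta^{\#\{i>\eta n:\,y_i\ne y_i'\}}\big]\le E\Big[1_{\mathcal A}\prod_{i>\eta n}\{P(y_i\mid x_i)+\eta\}\Big]\le e^{-nh'}.$$
The range $K<|t_u|\le1/\delta$ has volume $O(e^{q\gamma'n/2})$. So the expected integral of $|\chi|^2$ over it is exponentially small.

*Middle frequencies.* For $|t_u|\le K$, keep only the factors with $i\le\eta n$. This gives
$$E|\chi(t)|^2\le\big[1-2E\{r(1-r)(1-\cos t^TX)\}\big]^{\lfloor\eta n\rfloor}\le e^{-cn|t|^2}.$$
The last step holds because the inner expectation is positive for $t\ne0$, and has a positive definite Hessian at zero.

*Low frequencies.* Put $\bar S=\sum_ir(x_i)x_i$ and $B_P=E\{r(1-r)XX^T\}$. For fixed $A$, the central limit theorem gives, in probability,
$$\sup_{|t|\le A/\sqrt n}\big|\chi(t)-\exp(it^T\bar S-nt^TB_Pt/2)\big|\to0.$$

Let $\rho_n$ be the conditional sub-density of $W$ on the event $\mathcal A$. Its Fourier transform is $\chi(t)E e^{i\delta t_u^TU}$, which vanishes for $|t_u|>1/\delta$. Let $g_n$ be the $N(\bar S,nB_P)$ density restricted to $\mathbb Z\times\mathbb R^q$. By Poisson summation, its transform is the Normal characteristic function up to an exponentially small $L^2$ error. Combine the three ranges, let $n\to\infty$ and then $A\to\infty$, and apply Plancherel's theorem. This gives
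$$n^{p/2}\|\rho_n-g_n\|_2^2\to0\quad\text{in probability}.$$
By Cauchy–Schwarz, the $L^1$ norm of $\rho_n-g_n$ on any ball of radius $O(\sqrt n)$ tends to zero in probability.

*Step 3: coupling.* Use the same covariates under $P$ and $Q$. The two centers $\bar S$ differ by $\epsilon\sum_ie(x_i)x_i=O_P(\sqrt n)$, because $E\{e(X)X\}=0$. By Step 2, the two versions of $W$ can be coupled to agree with probability bounded away from zero.

When they agree, the two values of $S$ differ by at most $n\delta$, except on an event of vanishing probability. The log-posteriors then differ uniformly by $O(n\delta)$. The laws of the $m_n$ draws have squared Hellinger distance $O(m_nn^2\delta^2)\to0$. So the joint laws of covariates and draws under $P$ and $Q$ have overlap bounded away from zero. Since $V_P\ne V_Q$, no rule is consistent at both. ∎
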